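# An Entropy Approach to Agnostic Multiclass Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

If the best $K$-class linear classifier on Gaussian features in $\mathbb R^d$ has error $\mathrm{opt}$, what error can a polynomial-time learner reach? The answer is $O(\mathrm{opt})+\epsilon$ for two or three classes. For general $K$, the best known guarantee is $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\epsilon$. We give an algorithm that runs in time $\mathrm{poly}(d,K,1/\epsilon)$ and has error $C\cdot\mathrm{opt}+\epsilon$, where $C$ is an absolute constant. It also tolerates adversarial corruption of the features, and it applies to reweighted Gaussians and to subgaussian product distributions with bounded coordinate densities. The algorithm boosts regression trees whose splits are chosen from fourth moments. Each split gains more Gaussian log-likelihood than it adds entropy to the partition, so the maximum entropy principle forces most of the data to end in large, light-tailed leaves.

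## 1 Introduction

A multiclass linear classifier predicts a label $Y\in[K]$ from features $X\in\mathbb R^d$ by the rule $\arg\max_j(w_j\cdot x+b_j)$. In agnostic learning the labels are arbitrary, and the learner is compared with the error $\mathrm{opt}$ of the best such rule. Without assumptions on $X$, constant-factor approximation is believed to be intractable even for $K=2$ [1]. With Gaussian $X$, error $\mathrm{opt}+\epsilon$ is still out of reach of polynomial statistical query algorithms [2]. Error $O(\mathrm{opt})+\epsilon$ is therefore the natural goal.

For two classes this goal has been reached by localization. Awasthi, Balcan and Long [3] treat homogeneous halfspaces under isotropic log-concave marginals. Diakonikolas, Kane and Stewart [4] treat general halfspaces under the Gaussian, with corrupted features as well.

Less is known for more classes. Diakonikolas, Iakovidis, Kane and Zarifis [5] obtain a constant factor in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$. The closest work is by Diakonikolas, Iakovidis and Ma [6], whose algorithms are fully polynomial. They reach error $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\epsilon$ in general, $O(\mathrm{opt})+\epsilon$ for $K=3$, and $\mathrm{poly}(K)\,\mathrm{opt}+\epsilon$ under a geometric condition on the target. These results leave open whether a fully polynomial algorithm can have error linear in $\mathrm{opt}$ for all targets, even with a factor that depends on $K$.

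We show that it can, and that the factor need not depend on $K$. Even when an adversary replaces an $\eta$ fraction of the examples, our algorithm runs in time $\mathrm{poly}(d,K,1/\epsilon)$ and returns $\hat f$ with

$$\Pr[\hat f(X)\ne Y]\le C(\mathrm{opt}+\eta)+\epsilon .$$

As in [6], the predictor is improper and is built from pairwise comparisons. The constant $C$ and the degree of the polynomial are large, and we have not optimized them.

The algorithm repeats three steps:

1. Each example spreads at most one unit of weight over its rival labels.
2. For each pair of labels, the weighted examples are partitioned until the cells have bounded fourth moments.
3. A least-squares fit in each cell updates the score of that pair.

Weights on pairs of an example and a rival label go back to Freund and Schapire [7], and their logistic form appears in [8]. Klivans, Long and Servedio [9] combine boosting with outlier removal. Splitting data along a polynomial of large variance is the multifilter idea of [10, 11], and decompositions of a measure at small entropy cost are studied in [12].

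Our main contribution is the analysis of Step 2. The weighted examples may have a polynomially large density relative to the Gaussian. We show that this affects only the running time, while the tolerable noise rate remains a constant.

## 2 Two Examples

The following examples show where a square root and a factor of $K$ can be lost, and what the three steps do about each.

### 2.1 Thin Classes: the Square Root

Let $X\sim N(0,1)$. Two classes, coded $s=+1$ and $s=-1$, occupy $(0,r)$ and $(-r,0)$, and other classes lie outside. The pair has mass $\Theta(r)$ but contributes only $\Theta(r^2)$ to $\mathbb E[sX]$. This contribution can be cancelled by giving the label $-1$ to a subset of $[1,2]$ of mass $\Theta(r^2)$, and the label $+1$ to its mirror image. The least-squares fit for the pair is then zero. Noise of order $r^2$ has hidden classes of mass $r$.

The features still reveal the attack. Conditionally on the label belonging to the pair, $\mathbb E X^2$ and $\mathbb E X^4$ are both $\Theta(r)$, so the kurtosis is $\Theta(1/r)$. A threshold on $X^2$ separates the two scales, after which least squares works. Step 2 makes such splits in high dimension.

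### 2.2 Many Classes: the Factor $K$

Let the classes be $K$ consecutive intervals. A point of the first interval that receives label $K$ violates the true separator in all $K-1$ binary problems involving that label. Adding up separate guarantees for the pairs charges this point $K-1$ times. Under Step 1 its total weight over all pairs is at most one.

## 3 Partitioning by Gaussian Fits

This section describes Steps 2 and 3 for one pair of labels. Logarithms are natural. Running times count operations on real numbers, with exponentials and symmetric eigendecompositions treated as polynomial-time primitives.

### 3.1 Gaussian Fits, Entropy, Regular Marginals

Write $\gamma=N(0,I_d)$. For a nondegenerate Gaussian $G$, let $\ell_G=\log(dG/d\gamma)$, a polynomial of degree at most two. The *Gaussian fit* $G_\mu$ of a distribution $\mu$ with nonsingular covariance is the Gaussian with the same mean and covariance. Since $\mu$ and $G_\mu$ agree on quadratics, every nondegenerate Gaussian $G$ satisfies

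$$\mathbb E_\mu[\ell_{G_\mu}-\ell_G]=\mathrm{KL}(G_\mu\|G)\ge0. \tag{1}$$

To see the idea, suppose that $\nu$ has density at most $B$ relative to $\gamma$. Partition the space into cells $A$, with conditional distributions $\nu_A$ and entropy $H=\sum_A\nu(A)\log(1/\nu(A))$. Gaussians maximize entropy given two moments, so

$$\sum_A\nu(A)\,\mathrm{KL}(G_{\nu_A}\|\gamma)\le\sum_A\nu(A)\,\mathrm{KL}(\nu_A\|\gamma)\le\log B+H. \tag{2}$$

If every split raises the left side by at least twice what it adds to $H$, then $H\le\log B$. Most of the mass then lies in cells of mass $1/\mathrm{poly}(B)$. We will prove a version of this for corrupted samples, using the following property of the marginal.

**Definition.** For $a,B\ge1$, a distribution $P$ on $\mathbb R^d$ is *$(a,B)$-regular* if

$$P\{\ell_G\ge t\}\le Be^{-t/a}$$

for every nondegenerate Gaussian $G$ and every $t\ge0$.

### 3.2 Examples

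#### 3.2.1 The Gaussian

Since $\mathbb E_\gamma e^{\ell_G}=1$, Markov's inequality shows that $\gamma$ is $(1,1)$-regular.

#### 3.2.2 Reweighted Gaussians

If $dP/d\gamma\le B$, then $P$ is $(1,B)$-regular. This includes $\gamma$ conditioned on any event of probability at least $1/B$. If $\mathbb E_\gamma(dP/d\gamma)^2\le B^2$, then $P$ is $(2,B)$-regular by Cauchy–Schwarz. This includes every mixture of Gaussians $N(m,I_d)$ with $\|m\|^2\le2\log B$.

#### 3.2.3 Product distributions

A regular marginal can be far from every Gaussian. The next result covers, for instance, the uniform distribution on $[-\sqrt3,\sqrt3]^d$.

**Proposition 1.** *Let $X$ have independent coordinates of mean zero and variance one, whose densities and subgaussian norms are at most $L$. Then its law is $(a,2)$-regular, where $a$ depends only on $L$.*

### 3.3 The Tree and Its Advantage

We first fix constants that depend only on $a$. Choose $t_0\ge4$ such that

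$$\frac78\Big(\frac{3t}{64}-\frac38\Big)\ge2a(1+3\log t)\quad\text{for all }t\ge t_0, \tag{3}$$

and set

$$\kappa=t_0^2+1,\qquad \rho=\frac1{64(1+\kappa)},\qquad c=\frac{\rho}{132a}.$$

Given a radius $R\ge1$ and a number $\alpha\in(0,1]$, set

$$Z=\frac{48R^2B}{\alpha},\qquad \tau=Z^{-8},\qquad \lambda=\tfrac16Z^{-18a},\qquad \beta=Z^{-65a},$$

$$\lambda_0=\tfrac16(\beta/Z)^{2a},\qquad U=\frac{R^2}2+\frac d2\log\frac1{\lambda_0},\qquad \xi=\frac{\alpha\beta}{8+U}.$$

The input consists of points $x_1,\dots,x_n$ of norm at most $R$, signs $s_i\in\{\pm1\}$, and a probability vector $\nu$ on the indices. We identify a region of $\mathbb R^d$ with the indices of the points in it. Starting from $A=\mathbb R^d$, a node $A$ is processed as follows.

- Let $m_A$ and $\Sigma_A$ be the mean and covariance of $\nu_A$. If $\nu(A)<\tau$, or if $\Sigma_A$ has an eigenvalue below $\lambda$, make $A$ a *discarded leaf*.
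- Otherwise put $z=\Sigma_A^{-1/2}(x-m_A)$. Among symmetric $M$ with $\|M\|_F=1$, find the one for which $q=z^\top Mz$ has the largest variance under $\nu_A$. This is an eigenvector computation. If that variance is at most $\kappa$, make $A$ an *accepted leaf*.
- Otherwise let $q_0$ be a median of $q$ under $\nu_A$. After replacing $(q,q_0)$ by $(-q,-q_0)$ if necessary, find $t\ge t_0$ with
$$p_A:=\nu_A\{q\ge q_0+t\}\ge t^{-3}. \tag{4}$$
Split $A$ into the *tail child* $A_1=A\cap\{q\ge q_0+t\}$ and $A_0=A\setminus A_1$.

The output is a function $h:\mathbb R^d\to[-1,1]$. It is zero on discarded leaves. On an accepted leaf $A$, it is the affine least-squares fit of $s$ under $\nu_A$, clipped to $[-1,1]$.

**Theorem 1.** *On every input, the tree is well defined, has at most $1/\beta$ leaves, and is computed in time $\mathrm{poly}(n,d,1/\beta)$. Suppose also that there are an index set $I$ and a nonzero affine function $u$ such that*

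1. *$\nu(I)\ge1-c$;*
2. *$s_iu(x_i)\ge0$ for all $i\in I$;*
3. *$\nu\{i\in I:\ell_G(x_i)\ge t\}\le(Be^{-t/a}+\xi)/\alpha$ for all nondegenerate Gaussians $G$ and all $t\ge0$.*

*Then $\sum_i\nu_is_ih(x_i)\ge\rho$.*

The noise tolerance $c$ and the advantage $\rho$ do not depend on $\alpha$, $B$ or $d$. All proofs are in the Appendix.

## 4 Prediction via Pairwise Boosting

We compete with a class larger than the linear classifiers. A *separating system* is a family of nonzero affine functions $u_{jk}=-u_{kj}$, indexed by distinct labels. Nonzero constants are allowed. From now on, let

$$\mathrm{opt}=\inf_u\ \Pr\big[u_{Yk}(X)<0\text{ for some }k\ne Y\big]. \tag{5}$$

This is at most the error of any linear classifier with ties broken toward the smaller index. Indeed, for $j<k$, take $u_{jk}$ to be the score of $j$ minus the score of $k$, or the constant $1$ if these scores are identical.

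### 4.1 Training Error

Let $K\ge2$, $\epsilon\in(0,1)$ and $\alpha=\epsilon/K^2$. The algorithm maintains functions $F_{jk}=-F_{kj}$, initially zero, and predicts

$$f_F(x)=\arg\max_j\ \min_{k\ne j}F_{jk}(x).$$

Given examples $(x_i,y_i)_{i=1}^n$, each round computes

$$\omega_{ik}=\frac{e^{-F_{y_ik}(x_i)}}{1+\sum_{l\ne y_i}e^{-F_{y_il}(x_i)}}\quad(k\ne y_i),\qquad W_{jk}=\frac1n\Big(\sum_{i:y_i=j}\omega_{ik}+\sum_{i:y_i=k}\omega_{ij}\Big),$$

and $W=\sum_{j<k}W_{jk}$.

For every pair $j<k$ with $W_{jk}\ge\alpha$, it builds the tree of Section 3.3 on the examples labeled $j$ or $k$. An example labeled $j$ has sign $+1$ and weight $\omega_{ik}/(nW_{jk})$. An example labeled $k$ has sign $-1$ and weight $\omega_{ij}/(nW_{jk})$. If the output satisfies $\sum_i\nu_is_ih(x_i)\ge\rho$, then $\rho h/2$ is added to $F_{jk}$ and subtracted from $F_{kj}$. All pairs are updated simultaneously.

We run $T=\lceil4\log K/(\rho^2\epsilon)\rceil$ rounds and return $\hat f=f_F$ for the iterate with the smallest $W$.

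**Theorem 2.** *Suppose that all $\|x_i\|\le R$. Suppose also that there are a separating system $u$ and a set $I$ of at least $(1-\zeta)n$ indices such that $u_{y_ik}(x_i)\ge0$ for all $i\in I$ and $k\ne y_i$, and*

$$\frac1n\,\#\{i\in I:\ell_G(x_i)\ge t\}\le Be^{-t/a}+\xi \tag{6}$$

*for all nondegenerate Gaussians $G$ and all $t\ge0$. Then $\hat f$ has training error at most $2\zeta/c+4\epsilon$.*

### 4.2 Generalization Bound

An *$\eta$-corrupted sample* is an i.i.d. sample in which an adversary, after seeing it, has replaced at most an $\eta$ fraction of the labeled examples. The agnostic model is the case $\eta=0$. The full algorithm sets $R^2=2d+4a\log(B/\epsilon)$, moves every feature vector of norm greater than $R$ to the origin, and runs the procedure of Section 4.1.

**Theorem 3.** *For every $a\ge1$ there is a constant $C_a$ with the following property. Let $(X,Y)$ have any distribution on $\mathbb R^d\times[K]$ whose $X$-marginal is $(a,B)$-regular, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that takes an $\eta$-corrupted sample and, with probability at least $1-\delta$, returns $\hat f$ with*

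$$\Pr[\hat f(X)\ne Y]\le C_a(\mathrm{opt}+\eta)+\epsilon .$$

*The sample size, the running time and the time to evaluate $\hat f$ are polynomial in $d,K,B,1/\epsilon$ and $\log(1/\delta)$, with a polynomial that depends only on $a$. The algorithm needs $a$ and $B$, but not the marginal, $\mathrm{opt}$ or $\eta$.*

### 4.3 Examples

#### 4.3.1 Linear classifiers on Gaussian features

Taking $a=B=1$ answers the question in the introduction.

**Corollary 1.** *Under the standard Gaussian marginal, $K$-class linear classifiers can be agnostically learned to error $C\cdot\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d,K,1/\epsilon)$, for an absolute constant $C$.*

#### 4.3.2 Convex classes

Any two disjoint convex sets are weakly separated by a nonzero affine function. Hence (5) is at most $\Pr[X\notin\mathcal C_Y]$ for any disjoint convex Borel sets $\mathcal C_1,\dots,\mathcal C_K$. The same algorithm therefore competes with every partition into $K$ convex classes.

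#### 4.3.3 Selection bias

Suppose that Gaussian features pass through an unknown selection rule that keeps at least a $1/B$ fraction of them. Theorem 3 gives the same approximation factor as for the Gaussian itself. The parameter $B$ enters only the sample size and the running time.

## References

[1] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[2] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

[3] P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

[4] I. Diakonikolas, D. M. Kane, and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

[5] I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

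[6] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[7] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

[8] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 2002.

[9] A. R. Klivans, P. M. Long, and R. A. Servedio. Learning halfspaces with malicious noise. *Journal of Machine Learning Research*, 2009.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[11] I. Diakonikolas, D. M. Kane, J. C. H. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. *NeurIPS*, 2023.

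[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[13] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[14] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[15] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

[16] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

## 5 Appendix

### 5.1 Proof of Theorem 1

#### 5.1.1 Size of the tree

Suppose that (4) fails for both signs and all $t\ge t_0$. Then

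$$\mathrm{Var}_{\nu_A}(q)\le\mathbb E_{\nu_A}(q-q_0)^2\le t_0^2+\int_{t_0}^\infty 2t\cdot2t^{-3}\,dt=t_0^2+\frac4{t_0}\le\kappa .$$

So a split exists whenever one is requested. Raising $t$ to the smallest sample value of $q-q_0$ in the tail preserves (4), so only $n$ thresholds need to be tried for each sign.

At a node that is split, every sample point has $|q|\le\|z\|^2\le4R^2/\lambda$. Therefore $t\le8R^2/\lambda\le Z^{19a}$ and $p_A\ge Z^{-57a}$. Also $p_A\le1/2$, since $q_0$ is a median. Both children thus have mass at least $\tau Z^{-57a}\ge\beta$.

Hence every node has mass at least $\beta$, and there are at most $1/\beta$ leaves. The bound on the running time follows.

#### 5.1.2 Good nodes

Assume now the three conditions of the theorem. Call a node $A$ *good* if $\nu_A(I)\ge1-\rho$, and *bad* otherwise. Note that $\rho\le1/8$ and that the root is good. For a good node, let $\mu_A$ be $\nu$ conditioned on $A\cap I$.

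**Lemma 1.** *If $A$ is good, the covariances of $\nu_A$ and $\mu_A$ have all eigenvalues at least $\frac16(\nu(A)/Z)^{2a}$. This bound is at least $\lambda_0$, and it is at least $\lambda$ when $\nu(A)\ge\tau$.*

*Proof.* Fix a unit vector $v$ and a real number $b$, and put $\sigma=e^{-1/2}(\nu(A)/Z)^a$. Let $G$ be $N(b,\sigma^2)$ along $v$ and standard on $v^\perp$. On the slab $|v\cdot x-b|\le\sigma$,

$$\ell_G(x)=\log\frac1\sigma-\frac{(v\cdot x-b)^2}{2\sigma^2}+\frac{(v\cdot x)^2}2\ge a\log\frac Z{\nu(A)} .$$

By condition 3, the points of $I$ in this slab have mass at most

$$\frac{B\nu(A)}{\alpha Z}+\frac\xi\alpha\le\frac{\nu(A)}8+\frac\beta8\le\frac{\nu(A)}4 .$$

The points of $A\cap I$ outside the slab therefore have mass at least $\nu(A)/2$. Under either $\nu_A$ or $\mu_A$, it follows that $\mathbb E(v\cdot x-b)^2\ge\sigma^2/2$. Since $v$ and $b$ are arbitrary and $2e<6$, the claim follows. ∎

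For a good node we may thus define $G_A=G_{\mu_A}$. The next lemma is the sample version of (2).

**Lemma 2.** *For every node $A$ and every Gaussian $G$ with covariance $\succeq\lambda_0I_d$,*

$$\sum_{i\in A\cap I}\nu_i\,\ell_G(x_i)\le\nu(A)\Big(a\log\frac B{\alpha\nu(A)}+a+1\Big).$$

*Proof.* On the ball of radius $R$ we have $\ell_G\le U$. By condition 3, the left side is at most

$$\int_0^U\min\Big\{\nu(A),\frac{Be^{-t/a}+\xi}\alpha\Big\}\,dt\le\nu(A)\Big(a\log\frac B{\alpha\nu(A)}+a\Big)+\frac{\xi U}\alpha .$$

Finally, $\xi U/\alpha\le\beta\le\nu(A)$. ∎

#### 5.1.3 The gain of a split

Let $H_2$ be the binary entropy function. It satisfies $H_2(p)\le p\log(e/p)$.

**Lemma 3.** *If a node $A$ and its tail child $A_1$ are both good, then*

$$\nu(A_1\cap I)\,\mathrm{KL}(G_{A_1}\|G_A)\ge2a\,\nu(A)H_2(p_A).$$

*Proof.* Let $q,q_0,t$ define the split, and put $e_1=\mathbb E_{\mu_{A_1}}q\ge q_0+t$. The function $e_1-q$ has $\mu_A$-integral zero over $A_1$ and is nonnegative on $A_0$. It is at least $t$ on $\{q\le q_0\}$, which has $\mu_A$-measure at least $1/2-\rho\ge3/8$. Since Gaussian fits preserve the means of quadratics,

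$$\mathbb E_{G_{A_1}}q-\mathbb E_{G_A}q\ge\frac{3t}8. \tag{7}$$

In the coordinates $z$ of node $A$, write $G_A=N(m,S)$. Since $\mu_A\le2\nu_A$, we have $S+mm^\top\preceq2I_d$. Substituting $z=m+S^{1/2}g$ with $g\sim\gamma$ gives

$$q-\mathbb E_{G_A}q=g^\top M'g-\operatorname{tr}M'+b\cdot g,$$

where $M'=S^{1/2}MS^{1/2}$ and $b=2S^{1/2}Mm$. Thus $\|M'\|_F\le2$ and $\|b\|\le4$.

For a standard normal variable $g_1$, any $|r|\le1/4$ and any real $w$,

$$\log\mathbb E\,e^{r(g_1^2-1)+wg_1}=-\tfrac12\log(1-2r)-r+\frac{w^2}{2(1-2r)}\le2r^2+w^2 .$$

Applying this in an eigenbasis of $M'$ yields

$$\log\mathbb E_{G_A}\,e^{(q-\mathbb E_{G_A}q)/8}\le\frac{2\cdot4+16}{64}=\frac38. \tag{8}$$

Now use the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\varphi-\log\mathbb E_Qe^\varphi$ with $\varphi=(q-\mathbb E_{G_A}q)/8$. By (7) and (8),

$$\mathrm{KL}(G_{A_1}\|G_A)\ge\frac{3t}{64}-\frac38 .$$

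We also have $\nu(A_1\cap I)\ge\frac78p_A\nu(A)$, and (4) gives $H_2(p_A)\le p_A(1+3\log t)$. The lemma follows from (3). ∎

#### 5.1.4 The entropy of the partition

**Lemma 4.** *The good accepted leaves have total mass at least $1/2$.*

*Proof.* For the analysis, delete all proper descendants of bad nodes. Let $\mathcal P$ be the set of leaves of the resulting tree. All internal nodes of this tree are good, and each good member of $\mathcal P$ is a leaf of the original tree.

The bad members of $\mathcal P$ are disjoint, and each has more than a $\rho$ fraction of its mass outside $I$. Their total mass $\pi$ therefore satisfies

$$\pi\le\frac c\rho=\frac1{132a}.$$

For a bad member $A$, let $G_A$ be the Gaussian of its parent. For every remaining node, define

$$\Lambda(A)=\sum_{i\in A\cap I}\nu_i\,\ell_{G_A}(x_i).$$

By (1) with $G=\gamma$, the root has $\Lambda\ge0$. Again by (1), every internal node satisfies

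$$\Lambda(A_0)+\Lambda(A_1)-\Lambda(A)=\sum_{j\in\{0,1\}:\ A_j\text{ good}}\nu(A_j\cap I)\,\mathrm{KL}(G_{A_j}\|G_A)\ge0. \tag{9}$$

Let $H$ be the entropy of $\mathcal P$ under $\nu$. By the chain rule, $H$ is the sum of $\nu(A)H_2(p_A)$ over the internal nodes. Write $H=H'+H''$, where $H'$ collects the nodes with a good tail child and $H''$ those with a bad tail child. Bad tail children belong to $\mathcal P$, and $p_A\ge\beta$. Hence

$$H''\le\sum_{A:\ A_1\text{ bad}}\nu(A_1)\log\frac e{p_A}\le\pi\log\frac e\beta\le66a\pi\log Z\le\tfrac12\log Z .$$

Sum (9) over the internal nodes. Lemma 3 gives the first inequality below, and Lemmas 1 and 2 give the second:

$$2aH'\le\sum_{A\in\mathcal P}\Lambda(A)\le aH+a\log\frac B\alpha+a+1\le a(H'+H'')+a\log Z .$$

Thus $H'\le H''+\log Z$, and so $H\le2\log Z$.

The members of $\mathcal P$ with mass below $\tau$ have total mass at most $H/\log(1/\tau)\le1/4$. The good members with mass at least $\tau$ therefore have total mass at least $3/4-\pi\ge1/2$. By Lemma 1, none of them is discarded. ∎

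#### 5.1.5 Least squares in a leaf

Let $A$ be an accepted leaf, and take all expectations under $\nu_A$. The unclipped fit $\bar h$ is the orthogonal projection of $s$ onto the affine functions, so $\mathbb E[s\bar h]=\mathbb E\bar h^2$. Since $(|r|-1)_+\le r^2/4$,

$$\mathbb E[sh]\ge\tfrac34\,\mathbb E\bar h^2\ge0. \tag{10}$$

Suppose that $A$ is also good. Taking $M=vv^\top$ in the acceptance test shows that $\mathbb E(v\cdot z)^4\le1+\kappa$ for every unit vector $v$. Since $\Sigma_A$ is nonsingular, we can rescale $u$ by a positive number so that $\mathbb Eu^2=1$. Then $u=u_0+w\cdot z$ with $u_0^2+\|w\|^2=1$, and Minkowski's inequality gives

$$\mathbb Eu^4\le(|u_0|+\|w\|)^4(1+\kappa)\le4(1+\kappa)=\frac1{16\rho}.$$

By Hölder's inequality, $1=\mathbb Eu^2\le(\mathbb E|u|)^{2/3}(\mathbb Eu^4)^{1/3}$. Hence $\mathbb E|u|\ge4\sqrt\rho$. Condition 2 and Cauchy–Schwarz now give

$$\mathbb E[su]\ge\mathbb E|u|-2\,\mathbb E\big[|u|\,\mathbf 1\{i\notin I\}\big]\ge4\sqrt\rho-2\sqrt\rho=2\sqrt\rho .$$

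Therefore $\mathbb E\bar h^2\ge(\mathbb E[su])^2\ge4\rho$, and (10) gives $\mathbb E[sh]\ge3\rho$.

Every other leaf makes a nonnegative contribution. By Lemma 4, the total advantage is at least $3\rho/2\ge\rho$. This proves Theorem 1. ∎

### 5.2 Proof of Theorem 2

Consider the potential

$$\Phi(F)=\frac1n\sum_i\log\Big(1+\sum_{k\ne y_i}e^{-F_{y_ik}(x_i)}\Big).$$

It is nonnegative and starts at $\log K$. Fix a round, and let $\Delta_{ik}$ be the change in $F_{y_ik}(x_i)$. Then $|\Delta_{ik}|\le\rho/2$. Using $\log(1+r)\le r$, and $e^{-r}\le1-r+r^2$ for $|r|\le1$, the change in $\Phi$ is

$$\frac1n\sum_i\log\Big(1+\sum_{k\ne y_i}\omega_{ik}(e^{-\Delta_{ik}}-1)\Big)\le\frac1n\sum_i\sum_{k\ne y_i}\omega_{ik}(-\Delta_{ik}+\Delta_{ik}^2)\le-\frac{\rho^2}4\sum_{j<k\text{ updated}}W_{jk}. \tag{11}$$

We next bound the weight of the pairs that are not updated. The pairs with $W_{jk}<\alpha$ have total weight at most $\epsilon$.

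For any other pair, the input to the tree satisfies $\nu_i\le1/(\alpha n)$. Hence (6) implies condition 3 of Theorem 1, and condition 2 holds with $u=u_{jk}$. If this pair is not updated, condition 1 must fail. More than a $c$ fraction of $W_{jk}$ then comes from indices outside $I$.

Since $\sum_k\omega_{ik}\le1$ for each $i$, the indices outside $I$ contribute at most $\zeta$ to all pairs together. The pairs that fail condition 1 thus have total weight at most $\zeta/c$.

By (11), the round changes $\Phi$ by at most $-\frac{\rho^2}4(W-\epsilon-\zeta/c)$. Summing over the $T$ rounds shows that the smallest value of $W$ satisfies

$$W\le\frac\zeta c+\epsilon+\frac{4\log K}{\rho^2T}\le\frac\zeta c+2\epsilon .$$

If $F_{y_ik}(x_i)>0$ for all $k\ne y_i$, antisymmetry gives $f_F(x_i)=y_i$. A misclassified example therefore has $F_{y_ik}(x_i)\le0$ for some $k$, which implies $\sum_k\omega_{ik}\ge1/2$. The training error is thus at most $2W$. ∎

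### 5.3 Proof of Theorem 3

We use two standard results.

- For a class of sets of VC dimension $V$, an i.i.d. sample of size $O((V+\log(1/\delta))/r^2)$ estimates all their probabilities within $r$, with probability at least $1-\delta$ [13].
- Suppose that a class of sets has $N_1$ real parameters, and that one algorithm decides membership using at most $N_2$ arithmetic operations and comparisons. Then its VC dimension is $O(N_1N_2)$ [14].

Each $F_{jk}$ is a sum of at most $T/\beta$ terms. Each term is a clipped affine function times at most $1/\beta$ indicators of quadratic inequalities. By padding, all possible outputs can be evaluated by one algorithm with $\mathrm{poly}(d,K,T,1/\beta)$ parameters and operations. Their error sets $\{(x,y):f_F(x)\ne y\}$ therefore have VC dimension $\mathrm{poly}(d,K,T,1/\beta)$. This bound does not depend on $n$. The sets $\{\ell_G\ge t\}$ are defined by quadratic inequalities, so they have VC dimension $O(d^2)$.

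For $G=N(0,2I_d)$ we have $\ell_G(x)=\|x\|^2/4-\frac d2\log2$. Regularity and the choice of $R$ then give $\Pr[\|X\|>R]\le\epsilon$.

Fix a separating system $u$ whose error in (5) is at most $\mathrm{opt}+\epsilon$. For fixed $a$, the quantities $T$, $1/\beta$ and $1/\xi$ are polynomial in $d,K,B$ and $1/\epsilon$. So for a polynomial sample size, the uncorrupted sample has the following properties with probability at least $1-\delta$:

- (a) Every set $\{\ell_G\ge t\}$ with $t\ge0$ contains at most a $Be^{-t/a}+\xi$ fraction of the points.
- (b) Every possible output has true error at most its empirical error plus $\epsilon$.
- (c) At most an $\mathrm{opt}+3\epsilon$ fraction of the examples violate $u$ or have norm greater than $R$.

Let $I$ consist of the examples that the adversary did not replace, that satisfy $u$, and that have norm at most $R$. These examples reach the boosting procedure unchanged. By (a) and (c), Theorem 2 applies with $\zeta=\mathrm{opt}+\eta+3\epsilon$.

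The training sample and the uncorrupted sample differ in at most $\zeta n$ examples. Therefore (b) gives

$$\Pr[\hat f(X)\ne Y]\le\Big(\frac{2\zeta}c+4\epsilon\Big)+\zeta+\epsilon=C_a(\mathrm{opt}+\eta)+(3C_a+5)\epsilon,$$

where $C_a=1+2/c$. Running the algorithm with $\epsilon/(3C_a+5)$ in place of $\epsilon$ proves the theorem. ∎

### 5.4 Proof of Proposition 1

There is $C\ge1$, depending only on $L$, for which the following two facts hold.

- For every symmetric $N$ with $\|N\|_{\mathrm{op}}\le1/C$ and every vector $b$,
$$\log\mathbb E\,e^{X^\top NX-\operatorname{tr}N+b\cdot X}\le C(\|N\|_F^2+\|b\|^2). \tag{12}$$
This is the Hanson–Wright inequality [15], combined by Cauchy–Schwarz with the subgaussian bound for $b\cdot X$.
- The projection of $X$ onto any $k$-dimensional subspace has density at most $C^k$ [16].

Put $\sigma=(4\pi eC^2)^{-2}$ and $\theta=\sigma/(2C)$. Given a Gaussian $G$, let $E$ be the span of the eigenvectors of its covariance with eigenvalues below $\sigma$. Both $G$ and $\gamma$ factor over $E\oplus E^\perp$, and we write $\ell_G=\ell_1+\ell_2$ accordingly. We show that $\mathbb E\,e^{\theta\ell_j}\le1$ for $j=1,2$.

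**The part on $E$.** Let $k=\dim E$, let $V$ be the projection of $X$ onto $E$, and let $g$ be the marginal density of $G$ on $E$. Then

$$\mathbb E\sqrt{g(V)}\le C^k\int\sqrt g\le\big(C(8\pi\sigma)^{1/4}\big)^k .$$

Also, (12) gives $\mathbb E\,e^{\theta\|V\|^2}\le e^{2\theta k}$. Since $e^{\ell_1}=(2\pi)^{k/2}g(V)e^{\|V\|^2/2}$ and $4\theta\le1$, Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E\,e^{\theta\ell_1}\le(2\pi)^{\theta k/2}\Big(\mathbb E\sqrt{g(V)}\Big)^{2\theta}e^{\theta k}\le\big(4\pi eC^2\sqrt\sigma\big)^{\theta k}=1 .$$

**The part on $E^\perp$.** Let the marginal of $G$ on $E^\perp$ have mean $m$ and covariance $S$. Then $\ell_2=x^\top Nx+b\cdot x+\text{const}$, with $N=(\mathrm{Id}-S^{-1})/2$ and $b=S^{-1}m$.

The eigenvalues $r_j$ of $S^{-1}$ lie in $(0,1/\sigma]$. On this interval, $r-1-\log r\ge\sigma(r-1)^2/2$. Since $X$ has mean zero and identity covariance,

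$$\mathbb E\,\ell_2=-\frac12\sum_j(r_j-1-\log r_j)-\frac12b^\top Sb\le-\frac\sigma2\big(\|N\|_F^2+\|b\|^2\big).$$

We have $\|\theta N\|_{\mathrm{op}}\le\theta/\sigma\le1/C$, so (12) applies and gives

$$\log\mathbb E\,e^{\theta\ell_2}\le\Big(C\theta^2-\frac{\theta\sigma}2\Big)\big(\|N\|_F^2+\|b\|^2\big)=0 .$$

Markov's inequality now yields

$$\Pr[\ell_G\ge t]\le\Pr[\ell_1\ge t/2]+\Pr[\ell_2\ge t/2]\le2e^{-\theta t/2}.$$

The law of $X$ is therefore $(2/\theta,2)$-regular. ∎
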